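\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[text={5.8in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lie}{Lie}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}

\begin{document}

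\title[Products of one-parameter subgroups]{When are sub-Riemannian geodesics products of one-parameter subgroups?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53C17, 53C22; Secondary 53C30, 49J15.}
\keywords{Sub-Riemannian geodesics, semisimple Lie groups, extremal curves, exponential polynomials, Stiefel manifolds, Grassmann manifolds.}

\begin{abstract}
Let $G$ be a connected semisimple Lie group, and let $\fp$ be a bracket generating invariant complement to an isotropy algebra, with the metric induced by an invariant form. Jurdjevic, Markina and Silva Leite showed that the geodesics are products of two one-parameter subgroups if $\fp^\perp$ is a subalgebra. In the same setting we find a weaker condition that is necessary and sufficient for the geodesics to be products of any finite number of one-parameter subgroups. If it holds, three factors suffice, and two need not. If it fails, almost no normal geodesic is such a product. We also treat arbitrary left-invariant structures whose normal geodesics are finite products. On any connected Lie group they have step at most two. On a semisimple group their cometric is an invariant form plus a form supported on a maximal compactly embedded subalgebra.
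\end{abstract}

\maketitle

\section{Introduction}

This paper determines how far the explicit formula for sub-Riemannian geodesics obtained by Jurdjevic, Markina and Silva Leite \cite{JMS} can be extended. They consider a semisimple Lie group $G$, an isotropy group $K$, and a decomposition
\[
\fg=\fp\oplus\fk,\qquad [\fp,\fk]\subseteq\fp,\qquad \fk\subseteq[\fp,\fp].
\]
The metric on $\fp$ is the restriction of a non-degenerate invariant form. Their main theorem states that, if $\fp^\perp$ is a subalgebra, the geodesics are
\begin{equation}\label{two}
g(t)=g(0)\,e^{tx}e^{-tx_{\fp^\perp}},\qquad x\in\fg .
\end{equation}
This extends formulas of Agrachev \cite{A1}, Brockett \cite{Br} and Jurdjevic \cite{J}.

Later work produced longer products. Souris \cite{So} obtained them for metrics built from chains of subalgebras, continuing the study of two-factor geodesics in \cite{AS}. Jovanovi\'c, \v Sukilovi\'c and Vukmirovi\'c \cite{JSV} carried his formula over to normal sub-Riemannian geodesics. These results give sufficient conditions. We ask for necessary ones, with no bound on the number of factors and no assumption on how the factors depend on the geodesic.

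The first part of the paper answers this question in the setting of \cite{JMS}. Let $\psi\colon\fk\to\fp^\perp$ be the orthogonal projection. We show that the geodesics are finite products of one-parameter subgroups if and only if
\[
\psi \text{ takes commuting pairs to commuting pairs, and }\ \fp^\perp+[\fp^\perp,\fp^\perp]\text{ is a subalgebra}.
\]
They then have the form $g(0)e^{tx}e^{-tYx}e^{-tZx}$ with explicit linear maps $Y$ and $Z$. Otherwise almost no normal geodesic is a finite product; see Theorem~\ref{main}. The three-factor formula is a variant of the chain formula of \cite{So,JSV}. What is new is the criterion for it, and the fact that additional factors give nothing more.

One ingredient holds on every connected Lie group and for every left-invariant metric. If the normal geodesics are finite products, the distribution has step at most two; see Theorem~\ref{step}. The closest results assume that geodesics are orbits of one-parameter groups of isometries. They are due to Podobryaev \cite{Po} for Carnot groups, and to An, Yan, Zhang and Zhang \cite{AYZZ} for homogeneous spaces. Our proof uses no isometries beyond left translations. It rests on the behaviour of extremals in complex time, which was used for other purposes in \cite{ABI,EFR}.

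The second part drops both the isotropy group and the assumption on the metric. For any left-invariant Riemannian or sub-Riemannian structure on a semisimple group, we show that a product formula forces the cometric to be an invariant form plus a form supported on a maximal compactly embedded subalgebra; see Theorem~\ref{noncompact}. This is an analogue, without symmetry assumptions, of Gordon's description of naturally reductive metrics on noncompact semisimple groups \cite{Go}. It gives an exact converse to the theorem of \cite{JMS} on semisimple groups with no compact or complex factors. It also gives the complete list of structures with product geodesics on $SL(2,\IR)^n$, $SL(3,\IR)$ and $SL(2,\IC)$. Theorem~\ref{noncompact} is empty for compact groups, and we do not classify arbitrary metrics on them.

We end with Stiefel and Grassmann manifolds. The orthogonal and quasi-geodesic distributions of \cite{JMS} belong to a one-parameter family whose other members need three factors. The structure associated with a Grassmannian of a compact simple group is the only one with product geodesics among those carried by its subdistributions.

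\section{Sub-Riemannian problems with explicit geodesics}

\subsection{Notations and background material}

Throughout, $G$ is a connected Lie group with Lie algebra $\fg$, and $\Ad e^x=e^{\ad x}$. A symmetric linear map $A\colon\fg^*\to\fg$ defines the left-invariant Hamiltonian $H(\ell)=\frac12\ell(A\ell)$. Its \emph{extremal} $g_\ell$ with initial covector $\ell$ is the solution of
\begin{equation}\label{ext}
\dot g=g\,u(t),\qquad u(t)=A\ell(t),\qquad \ell(t)=\ell\circ\Ad g(t),\qquad g(0)=e.
\end{equation}
Thus $\dot\ell(t)(y)=\ell(t)([A\ell(t),y])$, and $g_{s\ell}(t)=g_\ell(st)$. We write $u_\ell(t)$ for the control and put $E_\ell(t)=\Ad g_\ell(t)$.

If $H\ge0$, then $\fp=\im A$ carries the inner product $|A\ell|^2=2H(\ell)$, and $|u_\ell(t)|$ is constant. If, in addition, $\fp$ generates $\fg$, we have a left-invariant \emph{sub-Riemannian structure}, and the $g_\ell$ are its normal geodesics through $e$. The Riemannian case $\fp=\fg$ is included. A \emph{geodesic} is a locally minimizing curve of constant speed.

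When $\fg^*$ is identified with $\fg$ by a non-degenerate invariant form, we write $x$ in place of $\ell$. Then
\[
x(t)=E_x(t)^{-1}x,\qquad \dot x=[x,Ax].
\]

An \emph{exponential polynomial} is a finite sum of terms $t^je^{\omega t}v$ with $\omega\in\IC$. It is a \emph{trigonometric polynomial} if all $j$ are zero and all $\omega$ are purely imaginary. \emph{Generic} means outside a proper algebraic subset. We use the following known facts.

\begin{enumerate}
\item[(F1)] If $S\subset\IR^d$ has positive measure, there is a constant $C$ such that every polynomial $P$ of degree at most $n$ satisfies $|P|\le C^n\sup_S|P|$ on the unit ball of $\IC^d$. This is the Remez inequality of \cite{BG}, combined with the Bernstein--Walsh inequality.
\item[(F2)] If $f$ is entire of exponential type at most $\tau$ and $|f|\le M$ on $\IR$, then $|f'|\le\tau M$ on $\IR$ (Bernstein; see \cite{Boas}).
\item[(F3)] A trigonometric polynomial $f$ with at most $N$ frequencies satisfies
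$\sup_{[0,T]}|f|\le(CT)^{N-1}\sup_{[0,1]}|f|$ for $T\ge1$, where $C$ is an absolute constant (Tur\'an; see \cite{Na}).
\item[(F4)] In a complete sub-Riemannian manifold, the endpoints of the minimizers from a given point that are normal and not abnormal are dense \cite{A2}. In step at most two, every geodesic is normal \cite[Corollary 12.14]{ABB}. Left-invariant structures are complete.
\item[(F5)] On a complex semisimple Lie algebra, a polynomial vector field that annihilates all invariant polynomials has the form $a\mapsto[a,V(a)]$ with $V$ polynomial \cite{Di}.
\end{enumerate}

We need (F5) only through one consequence: \emph{a skew bilinear map on a compact simple Lie algebra that vanishes on commuting pairs factors through the bracket.} Indeed, write a scalar component of the map as $B(Ta,b)$, where $B$ is the Killing form. The gradient of an invariant polynomial at $a$ commutes with $a$. Hence the linear vector field $T$ annihilates all invariants, and $Ta=[a,V(0)]$.

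\subsection{Extremal curves in complex time}

\begin{definition}
A Hamiltonian has \emph{property (P)} if the set of $\ell$ for which
\[
g_\ell(t)=e^{tX_1}\cdots e^{tX_m}\quad\text{for all }t,
\]
with some $m$ and some $X_1,\dots,X_m\in\fg$ depending on $\ell$, is not a null set. It has \emph{property (E)} if the set of $\ell$ for which $E_\ell(t)$ is an exponential polynomial is not a null set.
\end{definition}

Clearly (P) implies (E). The next lemma spreads (E) to all complex covectors.

\begin{lemma}\label{entire}
Suppose that $H$, of any signature, has property (E).
\begin{enumerate}
\item[(a)] $E_\ell(t)$ extends to an entire function on $\fg^*_\IC\times\IC$, and $\|E_\ell(t)\|\le Ce^{C|t||\ell|}$.
\item[(b)] There is a polynomial $m_\ell(z)=z^N+c_1(\ell)z^{N-1}+\dots+c_N(\ell)$, with $c_j$ a real homogeneous polynomial of degree $j$, such that $m_\ell(d/dt)E_\ell=0$ for all $\ell\in\fg_\IC^*$. For generic $\ell$ it is the minimal polynomial with this property.
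\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{ext}, $E_\ell(t)=\sum_n t^nE_n(\ell)/n!$, where $E_n$ is a homogeneous polynomial of degree $n$. If $E_\ell$ is an exponential polynomial, then $\ell$ lies in one of the closed sets
\[
\{\ell:\ \|E_n(\ell)\|\le M^{n+1}\text{ for all }n\},\qquad M=1,2,\dots
\]
One of these sets has positive measure. By (F1), $\|E_n(\ell)\|\le C^{n+1}|\ell|^n$ on $\fg^*_\IC$, which proves (a).

The set of $\ell$ for which the $N+1$ sequences $(E_{n+j}(\ell))_{n\ge0}$, $0\le j\le N$, are linearly dependent is algebraic. For some $N$ it is not null, so it is the whole space. Take the least such $N$. Cramer's rule gives real rational functions $c_j$, homogeneous of degree $j$, such that $m_\ell$ is the minimal polynomial of $E_\ell$ for generic complex $\ell$. By (a), its roots have modulus at most $C|\ell|$. So the $c_j$ are locally bounded on $\fg_\IC^*$, and hence are polynomials. The equation holds for all $\ell$ by continuity.
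\end{proof}

\subsection{The step of the distribution}

\begin{proposition}\label{bernstein}
Let $H\ge0$ and $\fp=\im A$. Suppose that $\ell\mapsto u_\ell(1)$ extends to an entire function on $\fg^*_\IC$ bounded by $Ce^{C|\ell|}$. Then $\fp+[\fp,\fp]$ is a subalgebra.
\end{proposition}

\begin{proof}
Let $\ell_0$ annihilate $\fp+[\fp,\fp]$. Let $a,b\in\fp$, and choose $\ell_1$ with $A\ell_1=a$. Expand the solution with initial covector $\ell_0+\epsilon\ell_1$ as
\[
\ell_\epsilon(t)=\ell_0+\epsilon\lambda_1(t)+\epsilon^2\lambda_2(t)+\cdots .
\]
At first order, $\dot\lambda_1(y)=\ell_0([A\lambda_1,y])$, which vanishes for $y\in\fp$. Hence $A\lambda_1(t)=a$, and $\lambda_1(t)(y)=\ell_1(y)+t\,\ell_0([a,y])$. At second order, $\dot\lambda_2(b)=\lambda_1([a,b])$. Therefore
\begin{equation}\label{second}
\lambda_2(t)(b)=t\,\ell_1([a,b])+\tfrac12t^2\,\ell_0([a,[a,b]]).
\end{equation}

Fix $t>0$ and put $f_t(\epsilon)=\ell_\epsilon(t)(b)/\epsilon$. The numerator is the inner product of $b$ with the control. So $f_t$ is entire of exponential type at most $C|\ell_1|t$, and $|f_t|\le|a||b|$ on $\IR$. By (F2), $\lambda_2(t)(b)=f_t'(0)$ is $O(t)$ as $t\to\infty$. Then \eqref{second} gives $\ell_0([a,[a,b]])=0$.

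The trilinear form $\ell_0([a,[b,c]])$ on $\fp$ is therefore alternating, and the Jacobi identity forces it to vanish. Thus $[\fp,[\fp,\fp]]\subseteq\fp+[\fp,\fp]$. It follows that $\fp+[\fp,\fp]$ contains all iterated brackets of elements of $\fp$.
\end{proof}

Lemma~\ref{entire}(a), Proposition~\ref{bernstein} and (F4) give our first theorem.

\begin{theorem}\label{step}
If a left-invariant sub-Riemannian structure on a connected Lie group has property (E), in particular if it has property (P), then $\fg=\fp+[\fp,\fp]$ and all its geodesics are normal. Thus, in step three or more, almost no normal geodesic is a finite product of one-parameter subgroups.
\end{theorem}

\subsection{Structures associated with homogeneous spaces}\label{setting}

We now take $G$ semisimple, with a non-degenerate invariant symmetric form $\langle.\,,.\rangle$ on $\fg$ and a closed subgroup $K$. We assume that
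\begin{equation}\label{standing}
\fg=\fp\oplus\fk,\quad \Ad_K\fp=\fp,\quad \fp\text{ generates }\fg,\quad \langle.\,,.\rangle\text{ is positive definite on }\fp .
\end{equation}
Put $\fq=\fp^\perp$, and denote orthogonal components by subscripts. Then $Ax=x_\fp$ and $\dot x=[x_\fq,x]$.

As a $\fk$-module, $\fg$ is a quotient of a finite sum of tensor powers of $\fp$, so it has a $\fk$-invariant inner product. Hence $\ad\fk$ consists of semisimple operators, and
\[
\fk=\fk_0\oplus\fk_1\oplus\dots\oplus\fk_r,
\]
where $\fk_0$ is the centre and the other ideals are compact and simple. The projection $\psi a=a_\fq$ is an isomorphism of $\fk$-modules $\fk\to\fq$. So $(a,b)=\langle\psi a,\psi b\rangle$ is a non-degenerate invariant form on $\fk$. The spaces $\fq_i=\psi\fk_i$ are mutually orthogonal, and they are definite for $i\ge1$.

Any subspace $\fh\supseteq\fq$ is non-degenerate, because $\fh=\fq\oplus(\fh\cap\fp)$.

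\begin{lemma}\label{three}
Let $\fh\supseteq\fq$ be a subalgebra. Suppose that $x_\fq=y+w$, where $y\in\fh$, $[y,x_\fh]=0$ and $[w,\fq]\subseteq\fq$. Then $g_x(t)=e^{tx}e^{-ty}e^{-tw}$.
\end{lemma}

\begin{proof}
Let $g(t)$ be this product, and put $\tilde x(t)=\Ad(e^{ty})x$. Then $\tilde x(t)_\fh=x_\fh$, so $\tilde x(t)_\fq=y+w$. Since $\Ad e^{tw}$ preserves $\fq$ and $\fp$,
\[
g^{-1}\dot g=\Ad(e^{tw})\big(\tilde x(t)-y-w\big)=\big(\Ad(e^{tw})\tilde x(t)\big)_\fp=\big(\Ad(g^{-1})x\big)_\fp .
\]
This is \eqref{ext}.
\end{proof}

\begin{lemma}\label{commute}
If the structure has property (E), then $[\psi h,\psi b]=0$ for all commuting $h,b\in\fk$.
\end{lemma}

\begin{proof}
The centralizer $\fg^h$ of $h$ is preserved by $A$. So for $x\in\fg^h$, both $x(t)$ and $u(t)$ stay in $\fg^h$. Let $W$ be an eigenspace of $\ad h$ in a simple ideal of $\fg_\IC$. By Lemma~\ref{entire}(a),
\[
\det\big(E_x(t)|_W\big)=\exp\int_0^t\Tr\big(\ad u(s)|_W\big)\,ds
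\]
is an entire function of exponential type without zeros. It is therefore an exponential, and $\Tr(\ad u(t)|_W)$ is constant.

The form $\langle.\,,.\rangle$ is a linear combination of the Killing forms of the simple ideals of $\fg_\IC$. Hence $\langle u(t),h\rangle=\langle x(t),h-\psi h\rangle$ is a linear combination of these traces, and is constant. The function $\langle x(t),h\rangle$ is also constant, since $[h,x(t)]=0$. Differentiating $\langle x(t),\psi h\rangle$ at $t=0$ gives
\[
\langle x,[\psi h,x_\fq]\rangle=0\qquad\text{for all }x\in\fg^h .
\]

Put $v=[\psi h,\psi b]\in\fg^h$ and take $x=\psi b+v_\fp$. We obtain $\langle v_\fp,v_\fp\rangle=0$, so $v\in\fq$. For $a\in\fk$,
\[
\langle v,a\rangle=\langle\psi h,\psi[b,a]\rangle=([h,b],a)=0 .
\]
Thus $v$ is orthogonal to $\fp+\fk=\fg$, and $v=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $G$ be connected and semisimple, and assume \eqref{standing}. The following are equivalent.
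\begin{enumerate}
\item[(i)] The structure has property (P).
\item[(ii)] The structure has property (E).
\item[(iii)] $[\psi a,\psi b]=0$ for all commuting $a,b\in\fk$, and $\fp^\perp+[\fp^\perp,\fp^\perp]$ is a subalgebra.
\item[(iv)] There are linear maps $Y\colon\fg\to\fg$ and $Z\colon\fg\to\fk$ such that the geodesics are exactly the curves
\begin{equation}\label{formula}
g(t)=g(0)\,e^{tx}e^{-tYx}e^{-tZx},\qquad x\in\fg .
\end{equation}
\end{enumerate}
In this case, with $Y$ as constructed below, the Riemannian geodesics of the induced metric on $G/K$ are the curves $g(0)e^{tx}e^{-tYx}K$ with $x\perp\fk$.
\end{theorem}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

(ii)$\Rightarrow$(iii). The first condition is Lemma~\ref{commute}. It implies that $[\fq_0,\fq]=0$, and that $[\fq_i,\fq_j]=0$ for $i\ne j$. Let $\fh_i$ be the subalgebra generated by $\fq_i$, where $i\ge1$. For $y\in\fh_i$,
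\[
\frac d{dt}\langle x,y\rangle=\langle x,[y,x_\fq]\rangle=\langle x,[y,x_{\fq_i}]\rangle .
\]
This is a closed system for the restriction of $\langle x,\cdot\rangle$ to $\fh_i$. It is the same system that the operator $x\mapsto-x_{\fq_i}$ defines. The control of that operator is therefore $-x(t)_{\fq_i}$, which by Lemma~\ref{entire}(a) is entire and exponentially bounded in $x$.

Since $\fq_i$ is definite, the Hamiltonian of this operator or of its negative is non-negative. Changing the sign of the operator only replaces $x$ by $-x$ in the control. Proposition~\ref{bernstein} gives $\fh_i=\fq_i+[\fq_i,\fq_i]$. Hence $\fq+[\fq,\fq]=\fq_0+\sum_{i\ge1}\fh_i$ is a subalgebra.

(iii)$\Rightarrow$(iv). Let $\fh=\fq+[\fq,\fq]$, and let $\iota a=a_\fh$ for $a\in\fk$. Since $\fk$ normalizes $\fh$, we have $[a-\iota a,\fh]\subseteq\fh\cap\fh^\perp=0$. Consequently
\begin{equation}\label{iota}
[\iota a,\iota b]=\iota[a,b],\qquad[\iota a,\psi b]=\psi[a,b],\qquad(\iota a)_\fq=\psi a .
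\end{equation}

For $i\ge1$, the consequence of (F5) gives an equivariant map $\chi\colon\fk_i\to\fg$ with $[\psi a,\psi b]=\chi[a,b]$. Put $\fh_0=\fq_0$ and $\fh_i=\psi\fk_i+\chi\fk_i$. These are the isotypic components of the $\fk$-module $\fh$. So they are mutually orthogonal, and $\iota\fk_i\subseteq\fh_i$. They commute with each other, because the $\fq_i$ do.

Fix $x\in\fg$. If $\fh_i=\fq_i$, set $y_i=x_{\fh_i}$ and $z_i=0$.

Otherwise $\fq_i$ is not a subalgebra, so it differs from the subalgebra $\iota\fk_i$, and $\fh_i=\iota\fk_i\oplus\psi\fk_i$. By Schur's lemma there are real numbers $\alpha,\beta,\sigma$ such that, on $\fk_i$,
\[
\chi=\alpha\iota+\beta\psi,\qquad\langle\iota a,\iota b\rangle=\sigma(a,b).
\]
We have $\langle\psi a,\iota b\rangle=(a,b)$ and $\langle\chi[a,b],\iota c\rangle=\langle\psi a,\psi[b,c]\rangle=([a,b],c)$. Hence $\alpha\sigma+\beta=1$. Write $x_{\fh_i}=\iota a+\psi b$, so that $x_{\fq_i}=\psi(a+b)$, and set
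\[
z_i=-\alpha(\sigma a+b),\qquad y_i=\psi(a+b)-\iota z_i .
\]
By \eqref{iota},
\[
[y_i,x_{\fh_i}]=-\psi[a,b]+\chi[a,b]-\alpha\,\iota[a,b]+\alpha\sigma\,\psi[a,b]=0 .
\]

Let $y=\sum y_i$ and $z=\sum z_i$. Then $x_\fq=y+\iota z$, $[y,x_\fh]=0$ and $[\iota z,\fq]\subseteq\fq$. Lemma~\ref{three} gives $g_x(t)=e^{tx}e^{-ty}e^{-t\iota z}$. The element $z-\iota z$ commutes with $y$ and with $\iota z$. So this curve is \eqref{formula} with
\[
Yx=y+\iota z-z,\qquad Zx=z,
\]
and both maps are linear in $x$. In particular (P) holds, and by Theorem~\ref{step} there are no other geodesics.

Finally, as in \cite{JMS}, the transversality conditions show that the Riemannian geodesics of $G/K$ are the projections of the $g(0)g_x$ with $x\perp\fk$. The last factor of \eqref{formula} lies in $K$ and disappears in the projection.
\end{proof}

If $\fp^\perp$ is a subalgebra, then $\psi=\iota$ is a homomorphism by the argument that gave \eqref{iota}, so (iii) holds. The proof then gives $Yx=x_{\fp^\perp}$ and $Z=0$, which is \eqref{two}. Section~\ref{stiefel} shows that (iii) is strictly weaker than the hypothesis of \cite{JMS}.

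Condition (iii) can fail even for compact groups. Let $K$ be compact, connected and simple, embedded diagonally in $G=K^3$, and let
\[
\fp^\perp=\{(s_1a,s_2a,s_3a):\ a\in\Lie K\},
\]
with distinct positive numbers $s_j$. This space generates $\fg$, whereas $\fp^\perp+[\fp^\perp,\fp^\perp]$ has dimension $2\dim K$. So almost no normal geodesic is a finite product.

\section{Arbitrary metrics on semisimple groups}

In this section $G$ is semisimple and carries an arbitrary left-invariant sub-Riemannian structure with property (E). No isotropy group is given. We identify $\fg^*$ with $\fg$ by the Killing form $B$.

The \emph{centroid} of $\fg$ consists of the linear maps $c$ with $c[x,y]=[cx,y]$. On a simple ideal, $c$ is multiplication by a real number, or by a complex number if the ideal is complex. For such a map put $A'=A-c$. Differentiation shows that the extremals of $A'$ are
\begin{equation}\label{shift}
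g'_x(t)=e^{-tcx}g_x(t).
\end{equation}
They have the same $x(t)$ as before, and $A'$ again has property (E). We write $E'_x=\Ad g'_x$, and $m'_x$ for its polynomial from Lemma~\ref{entire}.

\subsection{Separation of the invariant part}

\begin{lemma}\label{bounded}
For generic $x\in\fg$, the curve $x(t)$ is a trigonometric polynomial.
\end{lemma}

\begin{proof}
The geodesic $g_x$ is abnormal exactly when $AE_x(t)^{-1}w\equiv0$ for some $w\ne0$. This is a rank condition on Taylor coefficients, so it defines an algebraic set of $x$. By (F4) that set is proper. Take $x$ outside it and write
\[
x(t)=\sum_{a,j}e^{at}t^jP_{a,j}(t),
\]
with real $a$ and trigonometric polynomials $P_{a,j}$. The control is bounded, so it equals $AP_{0,0}$.

Suppose that a term with $(a,j)\neq(0,0)$ occurs. Choose one that is dominant and unbounded as $t\to+\infty$, or as $t\to-\infty$. Choose $t_n$ tending to that end so that $e^{i\omega t_n}\to1$ for all the frequencies $\omega$ involved. Then, locally uniformly in $t$,
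\[
u(t_n+t)\to u(t),\qquad e^{-at_n}t_n^{-j}\,x(t_n+t)\to w(t):=e^{at}P_{a,j}(t)\not\equiv0 .
\]
The limit satisfies $\dot w=[w,u]$ and $Aw=0$. Hence $g_x$ is abnormal, a contradiction.
\end{proof}

\begin{proposition}\label{split}
There is an element $c$ of the centroid such that $m'_x$ has simple, purely imaginary roots for generic $x\in\fg$.
\end{proposition}

\begin{proof}
Let $F$ be the field of real rational functions on $\fg$, and let $\xi\in\fg\otimes F$ be the generic element. Regard $E(t)=E_\xi(t)$ and $x(t)=E(t)^{-1}\xi$ as formal power series over $F$. Let $F'$ be a finite Galois extension of $F$ that contains $\IC$, the roots of $m_\xi$ and the eigenvalues of $\ad\xi$. Denote its Galois group by $\Gamma$.

Let $\Omega\subset F'$ be the $\IQ$-span of the roots of $m_\xi$. The inverse $E^{-1}$ is the $B$-adjoint of $E$. So the entries of both lie in the domain
\[
\cR=\bigoplus_{\omega\in\Omega}F'[t]\,e^{\omega t}.
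\]
Let $\Omega_0\subseteq\Omega$ be the span of the exponents of $x(t)$. Both spaces are $\Gamma$-stable.

The elements of $\Omega$ are integral over the polynomial ring. Under any specialization $\xi\mapsto x\in\fg_\IC$ their values are $O(|x|)$, by Lemma~\ref{entire}. The minimal polynomial of $x(t)$ over $F$ specializes to the minimal polynomial at a generic point. So Lemma~\ref{bounded} has two consequences: the elements of $\Omega_0$ take purely imaginary values at generic real $x$, and the coordinates of $x(t)$ lie in
\[
\cR_0=\bigoplus_{\omega\in\Omega_0}F'e^{\omega t}.
\]

\emph{Step 1: the exponents of root vectors.}
The centralizer $\ft$ of $\xi$ is a Cartan subalgebra that splits over $F'$. Choose root vectors with $B(e_\alpha,e_{-\alpha})=1$, and put $e_\alpha(t)=E(t)^{-1}e_\alpha$. The values $\alpha(\xi)$ are distinct and non-zero. So the projection onto $e_\alpha$ is $p_\alpha(\ad\xi)$ for some $p_\alpha\in F'[z]$. Conjugating by $E(t)$ gives
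\[
e_\alpha(t)\,B\big(e_{-\alpha}(t),\cdot\,\big)=p_\alpha(\ad x(t)).
\]
Thus the product of any coordinate of $e_\alpha(t)$ with any coordinate of $e_{-\alpha}(t)$ lies in $\cR_0$.

The domain $\cR$ is graded by the power of $t$ and by $\Omega/\Omega_0$, and $\cR_0$ is its part of degree zero. The grading group is torsion-free, so the factors of a non-zero homogeneous element are homogeneous. Hence there is a unique $\gamma_\alpha\in\Omega/\Omega_0$ such that all coordinates of $e_\alpha(t)$ lie in $e^{-\gamma_\alpha t}\cR_0$, and $\gamma_{-\alpha}=-\gamma_\alpha$.

Since $E(t)$ is an automorphism, $\gamma_{\alpha+\beta}=\gamma_\alpha+\gamma_\beta$ whenever $\alpha+\beta$ is a root. So $\gamma$ extends to a linear map on the $\IQ$-span of the roots. By uniqueness it is $\Gamma$-equivariant. Lift it to $\Omega$ by means of a $\Gamma$-stable complement to $\Omega_0$, and define $y\in\ft\otimes F'$ by $\alpha(y)=\gamma_\alpha$. Then $y$ is fixed by $\Gamma$, so it is a real rational map $\fg\to\fg$.

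\emph{Step 2: $y=c\xi$.}
Let $f_i$ be homogeneous generators of the invariant polynomials of $\fg_\IC$, each depending on a single simple ideal, and let $d_i\ge2$ be their degrees. The quadratic ones are the Killing forms of the simple ideals. The gradients $\nabla f_i(\xi)$ form a basis of $\ft$. In the coordinates given by the simple roots, their determinant is a non-zero constant times $\prod_{\alpha>0}\alpha(\xi)$.

Write $y=\sum\phi_i\nabla f_i(\xi)$ with rational functions $\phi_i$. Let $D=\prod_\alpha\alpha(\xi)$, a polynomial of degree $2\sum(d_j-1)$. By Cramer's rule, $\phi_i^2D$ is integral over the polynomial ring, and it is $O(|x|^{\deg D+2(2-d_i)})$. So it is a polynomial of degree at most $\deg D+2(2-d_i)$.

The polynomial $D$ is square-free. Indeed, an irreducible factor is invariant. Its restriction to a Cartan subalgebra is then a non-constant Weyl-invariant divisor of $\prod_{\alpha>0}\alpha^2$. Such a divisor is divisible by some $\alpha^2$, so its square does not divide $D$.

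It follows that $\phi_i$ is a polynomial of degree at most $2-d_i$. So $\phi_i=0$ for $d_i>2$, and $\phi_i$ is constant for $d_i=2$. Since $y$ is real, $y=c\xi$ for an element $c$ of the centroid.

\emph{Step 3.}
With this $c$, the vector $E'(t)^{-1}e_\alpha=e^{\gamma_\alpha t}e_\alpha(t)$ has coordinates in $\cR_0$. The root vectors generate the Lie algebra. So the entries of $E'^{-1}$, and hence those of $E'$, lie in $\cR_0$. Therefore the roots of $m'_\xi$ are simple and belong to $\Omega_0$. Specialization finishes the proof.
\end{proof}

\subsection{The Hamiltonian defined by the frequencies}

Fix $c$ as in Proposition~\ref{split}, and write $m'_x(z)=\prod_{j=1}^N(z-i\omega_j(x))$. By continuity the $\omega_j(x)$ are real for all $x\in\fg$. By Lemma~\ref{entire}(b),
\[
Q(x)=\tfrac12\sum_j\omega_j(x)^2
\]
is a non-negative quadratic form. Near a generic $x$,
\begin{equation}\label{fourier}
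E'_x(t)=\sum_{j=1}^NP_j(x)\,e^{i\omega_j(x)t},
\end{equation}
with distinct analytic $\omega_j$ and non-zero analytic $P_j$. The identity $E'_{x(s)}(t)=E'_x(s)^{-1}E'_x(s+t)$ shows that $Q$ is a first integral of $A'$. Let $\fl$ be the subalgebra generated by $(\ker Q)^\perp$.

\begin{lemma}\label{support}
The image of $A'$ is contained in $\fl$.
\end{lemma}

\begin{proof}
Let $v\in\ker Q$, and let $x$ be generic. The roots of $m'_{x+sv}$ are bounded for $s\in\IR$. Its coefficients are polynomials in $s$, so they are constant. By \eqref{fourier}, the curve
\[
\eta(t)=\partial_s|_{s=0}\,g'_{x+sv}(t)\cdot g'_x(t)^{-1}
\]
is then bounded in $\fg$. On the other hand $\dot\eta=E'_x(t)\,\partial_su'$, where $u'$ is the control of $A'$. Conservation of energy gives
\[
B(x,\dot\eta)=\partial_s|_{s=0}\,\tfrac12B\big(A'(x+sv),x+sv\big)=B(A'x,v).
\]
Thus $B(x,\eta(t))=tB(A'x,v)$, and so $B(A'x,v)=0$.
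\end{proof}

\begin{lemma}\label{torus}
For $x$ in a dense subset of $\fg$, the extremal $g^Q_x$ of the Hamiltonian $Q$ satisfies $\Ad g_x^Q(s)=\sum_jP_j(x)e^{i\eta_js}$ for some real $\eta_1,\dots,\eta_N$.
\end{lemma}

\begin{proof}
Take a generic $x$ at which every integer relation among the $\omega_j$ holds identically nearby. Such points are dense, by Baire's theorem. Let $\Theta$ be the closure of $\{t\omega(x)\}$ in $(\IR/2\pi\mathbb Z)^N$. For $x'$ near $x$ we have $\omega(x')\in\Lie\Theta$, and for a dense set of such $x'$ the line $t\omega(x')$ is dense in $\Theta$. By continuity,
\[
E(x',\theta)=\sum_jP_j(x')e^{i\theta_j}
\]
belongs to the closed group $\Ad G$ for all $\theta\in\Theta$.

Let $\Phi_t$ be the Hamiltonian flow of $A'$ on $T^*\!\Ad G=\Ad G\times\fg$, and let $\varsigma$ be the symplectic form. Near $p=(1,x)$ define
\[
\Psi_\theta(a,x')=\big(aE(x',\theta),\,E(x',\theta)^{-1}x'\big).
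\]
Then $\Psi_0$ is the identity and $\Phi_t(a,x')=\Psi_{t\omega(x')}(a,x')$. For $\eta\in\Lie\Theta$, let $X_\eta(\theta)$ be the derivative of $\theta\mapsto\Psi_\theta(p)$ in the direction $\eta$.

By density, $\Phi_t\Psi_\theta(p)=\Psi_{\theta+t\omega(x)}(p)$. So $d\Phi_t$ takes $X_\eta(0)$ to $X_\eta(t\omega(x))$. In particular, $X_\eta(0)=0$ implies $\sum_j\eta_jP_j(x)e^{i\omega_j(x)t}\equiv0$, and hence $\eta=0$.

For a tangent vector $v$ at $p$,
\[
d\Phi_t(v)=t\,X_{d\omega(v)}(\theta)+d\Psi_\theta(v),\qquad\theta=t\omega(x).
\]
Substitute this in $\varsigma(d\Phi_tv,d\Phi_tw)=\varsigma(v,w)$. The left side is a quadratic polynomial in $t$ whose coefficients are continuous functions on $\Theta$. Every point of $\Theta$ is a limit of $t_n\omega(x)$ with $t_n\to\infty$. Hence the coefficient of $t^2$, and then that of $t$, vanish identically. At $\theta=0$ we find that the operator $Jv=X_{d\omega(v)}(0)$ satisfies
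\[
\varsigma(Jv,w)+\varsigma(v,Jw)=0 .
\]

So $\im J$ is the symplectic orthogonal of $\ker J=\ker d\omega$. Since $dQ$ vanishes on $\ker d\omega$, the Hamiltonian vector field of $Q$ satisfies $\vec Q(p)=X_\eta(0)$ for some $\eta$. The field $\vec Q$ is $\Phi_t$-invariant, so $\vec Q(\Psi_\theta(p))=X_\eta(\theta)$ for all $\theta\in\Theta$. Thus $s\mapsto\Psi_{s\eta}(p)$ is its integral curve.
\end{proof}

\begin{lemma}\label{spectrum}
For every $y\in\fl$, the eigenvalues of $\ad y$ on $\fg$ are purely imaginary.
\end{lemma}

\begin{proof}
The form $Q$ defines a sub-Riemannian structure on the connected Lie subgroup $L$ with Lie algebra $\fl$. Let $d$ be its distance. Its normal geodesics through $e$ are the curves $g_x^Q$, and they have speed $\sqrt{2Q(x)}$.

The norm $\|\Ad g\|$ is uniformly bounded along horizontal curves from $e$ of length at most one. Parametrize $g^Q_x$ by arc length, and apply Lemma~\ref{torus} and (F3). This gives
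\[
\|\Ad g_x^Q(1)\|\le C\big(1+\sqrt{2Q(x)}\big)^{N-1}
\]
for a dense set of $x$, and so for all $x$. By (F4), $\|\Ad g\|\le C(1+d(e,g))^{N-1}$ on a dense subset of $L$, and so on all of $L$. Since $d(e,e^{ny})\le|n|\,d(e,e^y)$, the operators $e^{n\ad y}$, $n\in\mathbb Z$, grow at most polynomially.
\end{proof}

\subsection{Reduction to a maximal compactly embedded subalgebra}

\begin{theorem}\label{noncompact}
Let $G$ be a connected semisimple Lie group with a left-invariant Riemannian or sub-Riemannian structure that has property (E), for instance one with property (P). Then there are a Cartan decomposition $\fg=\fu\oplus\fs$ and an element $c$ of the centroid, invertible on every noncompact simple ideal, such that
\[
Ax=cx\qquad\text{for all }x\in\fs .
\]
The operator $A'=A-c$ has its image in $\fu$, and the geodesics are
\[
g(t)=g(0)\,e^{tcx}\,g'_{x_\fu}(t),\qquad x\in\fg,
\]
where $g'_{x_\fu}$ is an extremal of $A'|_\fu$ in the connected subgroup with Lie algebra $\fu$.
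\end{theorem}

\begin{proof}
Let $\fg_i$ be a noncompact simple ideal, and let $\fl_i$ be the projection of $\fl$ to it. By Lemma~\ref{spectrum}, $\fl_i\ne\fg_i$. If $c$ vanished on $\fg_i$, then by Lemma~\ref{support} the generating space $\fp=\im A$ would project into $\fl_i$, which is impossible. So $c$ is invertible on $\fg_i$.

Let $\fm$ be the orthogonal complement of $\fl_i$ in $\fg_i$. It is orthogonal to $\im A'$, so $A=c$ on $\fm$. Since $H\ge0$, the equality $H(x)=0$ implies $Ax=0$. Hence $B(cx,x)=2H(x)$ is positive definite on $\fm$. This form is $\fl_i$-invariant, and its definiteness gives $\fg_i=\fl_i\oplus c\fm$.

The kernel of the action of $\fl_i$ on $\fm$ is an ideal of $\fl_i$ that commutes with $c\fm$. It is therefore a proper ideal of $\fg_i$, and so it is zero. Thus $\fl_i$ embeds in $\fso(\fm)$, and both summands of $\fg_i$ have $\fl_i$-invariant inner products. It follows that $\fl_i$ lies in a maximal compactly embedded subalgebra $\fu_i$ of $\fg_i$.

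Let $\fu$ be the sum of these $\fu_i$ and of the compact simple ideals. Then $\im A'\subseteq\fl\subseteq\fu$, and so $A'$ vanishes on $\fs=\fu^\perp$. The formula follows from \eqref{shift}. By Theorem~\ref{step} it gives all geodesics.
\end{proof}

\begin{corollary}\label{converse}
Suppose that no simple ideal of $\fg$ is compact or complex. Let $\fp$ be any generating subspace on which a non-degenerate invariant form is positive definite, with the induced metric. The following are equivalent: the structure has property (P); $\fp^\perp$ is a subalgebra; $\fp=\fs$ for a Cartan decomposition $\fg=\fu\oplus\fs$.
\end{corollary}

\begin{proof}
If (P) holds, Theorem~\ref{noncompact} gives $\fp\supseteq c\fs=\fs$. The form is then a positive multiple of $B$ on each simple ideal. So it is negative definite on $\fu$, and $\fp=\fs$. In that case $\fp^\perp=\fu$ is a subalgebra. Finally, if $\fp^\perp$ is a subalgebra, Lemma~\ref{three} with $\fh=\fp^\perp$ and $w=0$ gives \eqref{two}; its proof does not use $K$.
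\end{proof}

\begin{corollary}
A left-invariant Riemannian or sub-Riemannian structure on $SL(2,\IR)^n$, $SL(3,\IR)$ or $SL(2,\IC)$ has property (P) if and only if $A$ has the form given in Theorem~\ref{noncompact} and, for the last two groups, $A'|_\fu$ has a repeated eigenvalue.
\end{corollary}

\begin{proof}
For $SL(2,\IR)^n$ the algebra $\fu$ is abelian, so $g'$ is a one-parameter subgroup. For the other two groups $\fu\cong\fso(3)$, and $x_\fu(t)$ solves Euler's equations
\[
\dot x_1=k_1x_2x_3,\qquad\dot x_2=k_2x_3x_1,\qquad\dot x_3=k_3x_1x_2,
\]
where the $k_j$ are proportional to the differences of the eigenvalues of $A'|_\fu$. If all $k_j$ are non-zero, there is a non-zero complex solution of the form $v/t$. This contradicts Lemma~\ref{entire}(a). Otherwise $A'|_\fu=a+b\Pi$, where $\Pi$ is the orthogonal projection onto a line, and $g'_x(t)=e^{tax}e^{tb\Pi x}$ for $x\in\fu$.
\end{proof}

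\section{Stiefel and Grassmann manifolds}

\subsection{A family of distributions over the Stiefel manifold}\label{stiefel}

Let $3\le k<n$ and $G=SO(n)\times SO(k)$, with the form $-\frac12\Tr(XY)$ on each factor. The group acts on the Stiefel manifold by $(r,r')\cdot m=rmr'^{-1}$. The isotropy algebra of the point $I_{nk}=\left(\begin{smallmatrix}I_k\\0\end{smallmatrix}\right)$ is $\fk=\{(\diag(C,D),C)\}$. For real $s\ne1$ let
\[
\fp_s=\left\{\left(\begin{pmatrix}sR&S\\-S^T&0\end{pmatrix},R\right):\ R\in\fso(k),\ S\in\IR^{k\times(n-k)}\right\}.
\]
These spaces satisfy \eqref{standing}, and $\fp_s^\perp=\{(\diag(W,D),-sW)\}$. This is a subalgebra only for $s=0$ and $s=-1$. Those two values give the quasi-geodesic and the orthogonal distributions of \cite{JMS}.

\begin{proposition}
Let $x=(X,M')$, where $X=\left(\begin{smallmatrix}M&S\\-S^T&D\end{smallmatrix}\right)$. Put
\[
\kappa=\frac{1+s}{1+s^2},\qquad C=-\frac{s}{1+s^2}\,(M+M').
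\]
The geodesics of $\fp_s$ through the identity are
\[
g_x(t)=\Big(e^{tX}\diag\big(e^{-t\kappa M}e^{-tC},\,e^{-tD}\big),\ e^{t(1-s\kappa)M'}e^{-tC}\Big).
\]
If $s\ne0,-1$, some of them are not products of two one-parameter subgroups.
\end{proposition}

\begin{proof}
We have $x_\fq=(\diag(W,D),-sW)$ with $W=(M-sM')/(1+s^2)$. Hence $x_\fq=y+w$, where
\[
y=(\diag(\kappa M,D),\,s\kappa M'),\qquad w=(\diag(C,0),\,C)\in\fk .
\]
Lemma~\ref{three}, applied with the block diagonal subalgebra $\fh$, gives the formula. By Theorem~\ref{step} it covers all geodesics.

The control of a curve $e^{tX_1}e^{tX_2}$ is $\Ad(e^{-tX_2})(X_1+X_2)$, so it stays in one adjoint orbit. Take $D=0$ and put $R=M-W$. The first component of the control of $g_x$ is conjugate to
\[
U(t)=\begin{pmatrix}R&S_t\\-S_t^T&0\end{pmatrix},\qquad S_t=e^{t\kappa M}S,
\]
and $\Tr U(t)^4=\mathrm{const}+4\|RS_t\|^2$ in the Frobenius norm. For $s\ne0$ the matrices $M$ and $R$ can be prescribed independently. Since $k\ge3$, we can arrange that $RS=0$ and $RMS\neq0$. For $s\ne-1$ the trace is then not constant.
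\end{proof}

Thus the number three in Theorem~\ref{main} cannot be lowered. The condition $x\perp\fk$ means $D=0$ and $M'=-M$. The Riemannian geodesics on the Stiefel manifold are therefore
\[
e^{tX}I_{nk}\,e^{-2stM/(1+s^2)} .
\]
They belong to the known one-parameter family studied in \cite{HMS}.

\subsection{Grassmann manifolds and other symmetric spaces}

Lemma~\ref{entire} allows us to move between real forms. In this way Theorem~\ref{noncompact} also gives information on compact groups.

\begin{corollary}
Let $G$ be compact and simple, and let $\fg=\fu\oplus\fs$ be the decomposition into the $+1$ and $-1$ eigenspaces of an involutive automorphism. Let $\fp\subseteq\fs$ be a generating subspace with any inner product. The structure has property (P) if and only if $\fp=\fs$ and the inner product is a multiple of the Killing form.
\end{corollary}

\begin{proof}
Sufficiency is \eqref{two}. For necessity, identify $\fg^*$ with $\fg$ by $B$ and extend $A$ to $\fg_\IC$. On the noncompact real form $\fu\oplus i\fs$, the operator $-A$ defines a sub-Riemannian structure with distribution $i\fp$. It has property (E), by Lemma~\ref{entire}(b).

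This real form is absolutely simple. By Theorem~\ref{noncompact}, $A$ is a non-zero real scalar on the space $\fs'$ of one of its Cartan decompositions. Hence $\fs'\subseteq i\fp\subseteq i\fs$. The outer two spaces have the same dimension, so all three coincide.
\end{proof}

For a Grassmann manifold, $\fs$ is the space of block off-diagonal matrices. So, when $G$ is simple, the sub-Riemannian structure used in \cite[Section 4]{JMS} is, up to scale, the only left-invariant one with distribution inside $\fs$ whose geodesics are finite products of one-parameter subgroups.

\begin{thebibliography}{99}

\bibitem{A1} A.~Agrachev, {\it Methods of control theory in nonholonomic geometry}, Proc. ICM (Z\"urich, 1994), Birkh\"auser, 1995, 1473--1483.

\bibitem{A2} A.~Agrachev, {\it Any sub-Riemannian metric has points of smoothness}, Dokl. Math. {\bf 79} (2009), 45--47.

\bibitem{ABB} A.~Agrachev, D.~Barilari, U.~Boscain, {\it A comprehensive introduction to sub-Riemannian geometry}, Cambridge University Press, 2019.

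\bibitem{AYZZ} H.~An, Z.~Yan, H.~Zhang, S.~Zhang, {\it On the structure of sub-Riemannian geodesic orbit manifolds}, arXiv:2610.11292.

\bibitem{AS} A.~Arvanitoyeorgos, N.~P.~Souris, {\it Two-step homogeneous geodesics in homogeneous spaces}, Taiwanese J. Math. {\bf 20} (2016), 1313--1333.

\bibitem{ABI} V.~Aslam, D.~M.~Burns, D.~Irvine, {\it Left-invariant Grauert tubes on $SU(2)$}, arXiv:1705.03359.

\bibitem{Boas} R.~P.~Boas, {\it Entire functions}, Academic Press, 1954.

\bibitem{Br} R.~W.~Brockett, {\it Explicitly solvable control problems with nonholonomic constraints}, Proc. 38th IEEE Conference on Decision and Control, 1999.

\bibitem{BG} Yu.~A.~Brudnyi, M.~I.~Ganzburg, {\it On an extremal problem for polynomials in $n$ variables}, Izv. Akad. Nauk SSSR Ser. Mat. {\bf 37} (1973), 344--355.

\bibitem{Di} J.~Dixmier, {\it Champs de vecteurs adjoints sur les groupes et alg\`ebres de Lie semi-simples}, J. Reine Angew. Math. {\bf 309} (1979), 183--190.

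\bibitem{EFR} A.~Elshafei, A.~C.~Ferreira, H.~Reis, {\it Geodesic completeness of pseudo and holomorphic Riemannian metrics on Lie groups}, arXiv:2208.10873.

\bibitem{Go} C.~S.~Gordon, {\it Naturally reductive homogeneous Riemannian manifolds}, Canad. J. Math. {\bf 37} (1985), 467--487.

\bibitem{HMS} K.~H\"uper, I.~Markina, F.~Silva Leite, {\it A Lagrangian approach to extremal curves on Stiefel manifolds}, J. Geom. Mech. {\bf 13} (2021), 55--72.

\bibitem{JSV} B.~Jovanovi\'c, T.~\v Sukilovi\'c, S.~Vukmirovi\'c, {\it Normal sub-Riemannian geodesics related to filtrations of Lie algebras}, arXiv:2512.05553.

\bibitem{J} V.~Jurdjevic, {\it Optimal control and geometry: integrable systems}, Cambridge University Press, 2016.

\bibitem{JMS} V.~Jurdjevic, I.~Markina, F.~Silva Leite, {\it Extremal curves on Stiefel and Grassmann manifolds}, arXiv:1809.07013.

\bibitem{Na} F.~L.~Nazarov, {\it Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, St. Petersburg Math. J. {\bf 5} (1994), 663--717.

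\bibitem{Po} A.~Podobryaev, {\it Homogeneous geodesics in sub-Riemannian geometry}, ESAIM Control Optim. Calc. Var. {\bf 29} (2023), Paper 11.

\bibitem{So} N.~P.~Souris, {\it Geodesics as deformations of one-parameter subgroups in homogeneous manifolds}, arXiv:1811.07876.

\end{thebibliography}
\end{document}
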